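# Differentially Private Vertical Federated Learning under Collusion: The Optimal Error of Every One-Round Query

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning, $S$ data parties hold different attributes of the same $n$ users. Li, Wang and Li showed how the parties can share a secret key and send one message each to an untrusted server, under the assumption that no party colludes with the server. We determine what removing this assumption costs.

For every statistical query, every $n\ge1/\epsilon$ and every number $t\ge1$ of colluding parties, we characterize the optimal error of one-round $\epsilon$-differentially private protocols with arbitrary correlated keys. The characterization is tight within a factor $S^{O(t)}$ that does not depend on the query, the attribute domains, $n$ or $\epsilon$. The error is governed by how well the query factors into a product of bounded matrices, in every order of the colluding parties. It is not determined by the two-party splits of the query.

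For $k$-means we remove the dependence on $S$ altogether. One round gives approximation ratio $1+\gamma$ and additive error $k^{O_\gamma(1)}m^{3/2}\sqrt{n\log n}/\epsilon$ in dimension $m$, even if all parties but one collude. A factor $\sqrt n/\epsilon$ is necessary as soon as one party does.

## 1 Introduction

A bank, an insurer and a retailer may know different facts about the same customers and be unable to pool their records. Vertical federated learning (VFL) lets a server learn from such data, and differential privacy (DP) [11] limits what the server learns about any one customer. The difficulty is that the useful information lies in correlations between attributes that no single party sees.

Li, Wang and Li [16] studied this problem for $k$-means clustering with one round of communication. They observed that independent randomized response estimates an $S$-party intersection with variance exponential in $S$. They therefore coordinated the parties through hash keys hidden from the server.

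Every party holds these keys, so one party that cooperates with the server exposes all the others. This is a serious restriction, because the organization that wants the model often holds some of the attributes itself. Thus, the question is: *how much of the benefit of secret keys survives when some of the key holders side with the server?*

**Our contributions.** We allow the parties to hold different, correlated keys, prepared before the data are seen. Our results are as follows.

- **The optimal error of every query (Theorem 1).** We give one formula for the optimal error of estimating $\sum_i f(x_i)$ against $t$ colluders. It holds for arbitrary $f$, and for a fixed number of parties it is tight up to constants. The lower bound allows arbitrary keys, message lengths and joint processing of the users.

- **Collusion is not a two-party phenomenon (Corollary 6).** There is a three-party query on domains of size $N$ whose optimal error against two colluders is $\Theta(N\sqrt n/\epsilon)$ for large $n$. Merging any two of the parties reduces it to $O(\sqrt{Nn}/\epsilon)$.

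- **Clustering against any coalition (Theorems 7–9).** A protocol that sends one angle per user and party estimates every grid weight of [16] with error $O(\sqrt n/\epsilon)$. It also gives $(1+\gamma)$-approximate $k$-means with additive error independent of $S$. In comparison, the bound in [16] has ratio about $10$, contains a factor $k^{1.5S}$, and allows no collusion.

**Roadmap.** Section 2 gives background, and Section 3 states the problem and the main theorem. Section 4 presents the optimal protocol and the lower bound. Section 5 treats clustering with many parties. Sections 6 and 7 discuss related work and conclude. The proofs are in Appendix A.

## 2 Background

### 2.1 Differential Privacy

**Definition 1 ([11]).** A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in O]\le e^\epsilon\Pr[\mathcal A(X')\in O]+\delta$ for every event $O$ and all datasets $X,X'$ that differ in one row.

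We take $\delta=0$ unless stated otherwise, and $0<\epsilon\le1$ throughout. We use post-processing, sequential composition and the Laplace mechanism. We also write
$$\rho=\tanh(\epsilon/4),\qquad\text{so that}\qquad \frac{1+\rho}{1-\rho}=e^{\epsilon/2}\quad\text{and}\quad\rho\ge\epsilon/5 .$$

### 2.2 $k$-means Clustering

For $x_1,\dots,x_n\in[-1,1]^m$ and a set $C$ of $k$ centers, let $\mathtt{cost}_X(C)=\sum_i\min_{c\in C}\|x_i-c\|^2$. Its minimum is $\mathtt{OPT}$. A solution is $(\beta,\lambda)$-approximate if its cost is at most $\beta\,\mathtt{OPT}+\lambda$.

### 2.3 Non-interactive Secure Computation

Suppose the server learns the keys of a set $T$ of parties. It can then recompute their messages for any inputs and combine them with the honest messages. It therefore learns the *residual function*: the output as a function of the inputs of $T$, with the other inputs fixed [13]. Beimel et al. showed that nothing more needs to leak.

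**Fact 2.1 ([4]).** For finite sets $\mathcal X_1,\dots,\mathcal X_S,\Omega$, there is a one-round protocol whose keys are generated from an arbitrary function $F:\prod_\ell\mathcal X_\ell\to\Omega$, with the following properties.

1. A decoder that does not depend on $F$ recovers $F(x)$ from the $S$ messages.
2. For every $T$, the joint law of the keys of $T$ and the messages of the other parties depends on $(F,x)$ only through the residual function.

## 3 Overview of Problem and Approach

### 3.1 Problem Formulation

**Vertical federated learning.** A dataset $X$ has rows $x_1,\dots,x_n$ in $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_S$, where $S\ge2$. Party $\ell$ holds the $\ell$-th entry of every row. The domains are finite, except in Section 5.

For $T\subseteq[S]$, let $\bar T$ be its complement and $\mathcal X_T=\prod_{\ell\in T}\mathcal X_\ell$. We write a row as $(u,y)$, with $u\in\mathcal X_T$ and $y\in\mathcal X_{\bar T}$.

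**Security model.** A trusted setup draws keys $\zeta=(\zeta_0,\zeta_1,\dots,\zeta_S)$ from any joint distribution independent of the data. The server holds $\zeta_0$ and party $\ell$ holds $\zeta_\ell$. The keys include all random coins. Each party sends one message, computed from its key and its own column. The server computes the output from $\zeta_0$ and the messages.

**Definition 2.** A protocol is *$t$-private* if, for every $T$ with $0\le|T|\le t$, the view
$$\big(\zeta_0,\ (\zeta_\ell)_{\ell\in T},\ \text{the messages of }\bar T\big)$$
is $\epsilon$-DP as a function of the columns held by $\bar T$.

The security model of [16] is the case $t=0$.

**Goal.** Given $f:\mathcal X\to\mathbb R$, the server estimates $\sum_if(x_i)$. Intersection cardinalities, covariances and the loss of a fixed model all have this form. The error of a protocol is its root mean squared error on the worst dataset. Let $\mathrm{Err}_t(f)$ be the infimum of the error over all $t$-private protocols.

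### 3.2 A Baseline without Collusion

Let $\mathrm{osc}(f)=\max f-\min f$. For $t=0$, we can apply Fact 2.1 to whole columns and hide Laplace noise inside the rounded output function. This gives the central error $O(\mathrm{osc}(f)/\epsilon)$.

The sketches of [16] are far cheaper, but a server that learns their hash keys can test membership [9]. Reusing a hash function is delicate even when $t=0$, as Hehir et al. [14] remark.

Indeed, let $\theta$ be the probability that a hash value exceeds a threshold above the sketches' floor. Consider the event that, in the first repetition, every party has a sketch above this threshold. With one user, its probability is at least $\theta$. With no users, it is at most $(k'n_p\theta)^S$, where each party has $k'$ sketches with $n_p$ independent phantom elements each. With the other parameters fixed, $n_p=O(\sqrt{\log(1/\delta)})$. Taking $\theta$ to be a small multiple of $(k'n_p)^{-2}$ shows that the joint guarantee in [16, Theorem 4] fails for all sufficiently small $\delta$. We therefore always analyze the joint view.

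### 3.3 Challenge in the Presence of Collusion

A coalition can evaluate the output on all of its possible inputs. A single shared noise value cancels when it subtracts two outputs, and independent noise for each input can be averaged away. The noise must therefore be correlated in a way that matches $f$.

However, the coalition also observes the correlations of the noise, and these must not reveal the honest inputs. One noise distribution has to meet both requirements for all coalitions at once.

### 3.4 The Overall Result

**Definition 3.** Let $\ell_1,\dots,\ell_t$ be distinct parties and $T=\{\ell_1,\dots,\ell_t\}$. Consider the factorizations
$$g(x)=M_{t+1}(x_{\bar T})\,M_t(x_{\ell_t})\cdots M_1(x_{\ell_1})\qquad(x\in\mathcal X)$$
into real matrices of any dimensions, where $M_1$ is a column and $M_{t+1}$ is a row. Take the infimum of $\prod_j\max\|M_j(\cdot)\|_{\rm op}$ over these factorizations. Let $H_t(g)$ be the maximum of this infimum over all sequences $(\ell_1,\dots,\ell_t)$.

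For a fixed sequence, this is the Haagerup tensor norm [20]. For $t=1$ it is the matrix factorization norm $\gamma_2$, maximized over the splits of one party from the rest. Always $\|g\|_\infty\le H_t(g)$.

Call $h$ *additive* if $h(x)=\sum_\ell h_\ell(x_\ell)$. Define
$$\Phi_t(f)=\frac{\mathrm{osc}(f)}{\epsilon}+\inf_{g,\ h\text{ additive}}\left\{n\,\|f-g-h\|_\infty+\frac{\sqrt n}{\epsilon}\,H_t(g)\right\}.$$

**Theorem 1.** There is an absolute constant $c$ such that, for all $1\le t\le S-1$, all $n\ge1/\epsilon$, all finite domains and every $f:\mathcal X\to\mathbb R$,
$$S^{-ct}\,\Phi_t(f)\ \le\ \mathrm{Err}_t(f)\ \le\ S^{ct}\,\Phi_t(f).$$

The formula splits a query into three parts. The parties report the additive part $h$ separately. They report the interaction $g$ with correlated noise. The remainder is dropped and becomes bias. Theorem 1 follows from Theorems 4 and 5 below.

## 4 Private Encoding and Optimal Estimation

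### 4.1 Prerequisite: Certificates

The factorizations for different orders may be unrelated. We first combine them into one object.

Let $K$ be a square matrix indexed by $\mathcal X_{T'}$, and let $T\subseteq T'$. A *$T$-slice* of $K$ is a principal submatrix obtained by fixing the coordinates in $T'\setminus T$. We view $g$ as a vector indexed by $\mathcal X$.

**Definition 4.** A *certificate* for $g$ is a family of positive semidefinite (PSD) matrices $K_T$ indexed by $\mathcal X_T$, for $|T|\le t$, such that:

- **(C1)** if $|T|=t$, every $T$-slice of $gg^\top$ is $\preceq K_T$;
- **(C2)** if $\ell\in T$, every $(T\setminus\ell)$-slice of $K_T$ is $\preceq K_{T\setminus\ell}$.

The matrix $K_\emptyset$ is a number. Let $\Gamma_t(g)$ be the infimum of $\sqrt{K_\emptyset}$ over all certificates.

By repeated slicing, (C1) holds for all $|T|\le t$. Likewise, every $T$-slice of $K_{T'}$ is $\preceq K_T$ whenever $T\subseteq T'$. Note that $\Gamma_t(g)^2$ is the value of a semidefinite program.

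**Lemma 2.** $H_t(g)\le\Gamma_t(g)\le S^tH_t(g)$.

### 4.2 Noise That Hides the Honest Inputs

For rows $x,x'$, let $\Delta=\{\ell:x_\ell\ne x'_\ell\}$. Given a certificate, define
$$K(x,x')=\begin{cases}(2S)^{t-|\Delta|}\,K_\Delta(x_\Delta,x'_\Delta)&\text{if }|\Delta|\le t,\\ g(x)g(x')&\text{otherwise.}\end{cases}\tag{1}$$

A coalition can only compare rows that differ in at most $t$ places. For such rows, (1) ignores the entries on which they agree, and these include all honest entries. The following lemma shows that (1) is nevertheless a valid covariance, with room for the signal $g$.

**Lemma 3.** $K-gg^\top$ is PSD. For each $T$ with $|T|\le t$, all $T$-slices of $K$ are equal.

> **Algorithm 1: Estimating a query against $t$ colluders**
>
> **Input:** a function $g$ with a certificate, and an additive function $h$.
>
> 1. *Setup, independently for each user $i$:*
>    - Draw $Z_i$ with density $1+\rho\,\mathrm{sign}(z)$ relative to $N(0,1)$.
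>    - Draw $W_i\sim N(0,K-gg^\top)$ independently.
>    - Generate the keys of Fact 2.1 for the function $F_i=Z_i\,g+W_i$.
> 2. *Each party $\ell$* sends its message for each $F_i$. It also sends $\sum_ih_\ell(x_{i,\ell})+\mathsf{Lap}(2\,\mathrm{osc}(h)/\epsilon)$.
> 3. *The server* outputs $\rho^{-1}\sqrt{\pi/2}\,\sum_iF_i(x_i)$ plus the $S$ noisy sums.

To apply Fact 2.1, we round the values of $F_i$ to a finite grid. This post-processes every residual function. It changes the error arbitrarily little when the grid is wide and fine enough, so we omit it below.

### 4.3 Privacy, Utility and Optimality

**Privacy and utility guarantee.** Without the tilt on $Z_i$, the function $F_i$ would have law $N(0,K)$. Its residual functions would then carry no information about the honest inputs. The tilt changes every probability by a factor between $1-\rho$ and $1+\rho$, and it creates a mean proportional to $g$.

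**Theorem 4.** Algorithm 1 is $t$-private. For $n\ge1/\epsilon$, optimizing its inputs gives $\mathrm{Err}_t(f)\le S^{O(t)}\Phi_t(f)$.

**Optimality.** Algorithm 1 encodes each user's interaction term separately, with essentially Gaussian noise. No protocol does much better.

**Theorem 5.** For $n\ge1/\epsilon$, $\ \Phi_t(f)\le\big(19+13\cdot3^tS^{1+t/2}\big)\,\mathrm{Err}_t(f)$.

The proof extracts a certificate from an arbitrary protocol. A coalition isolates one user by averaging the output over its own attributes of all other users. The effects of different users are orthogonal, so a typical user receives a $1/n$ share of the variance. A larger coalition averages over more data and sees less variance, which leads to (C2). Privacy forces the variance to cover the signal, which leads to (C1).

**Examples.** Let each party hold a vector in $\mathbb F_2^b$, and put $N=2^b$. The constants below depend only on $S$, and $n\ge1/\epsilon$.

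**Corollary 6.** The optimal error is
$$\mathrm{Err}_t(f)=\Theta\big(\min\{n,\ N^{t/2}\sqrt n/\epsilon\}\big)$$
in both of the following cases:

1. $S=2r$, $\ f(x)=(-1)^{\sum_{j\le r}\langle x_j,x_{r+j}\rangle}$ and $1\le t\le r$;
2. $S=3$, $\ f(x)=(-1)^{\langle x_2,\,x_1+x_3\rangle}$ and $t\in\{1,2\}$.

In case 2, merging any two parties gives a two-party query with error $O(\sqrt{Nn}/\epsilon)$ against either colluder.

Thus each additional colluder can cost a factor $\sqrt N$. Moreover, a reduction that treats the coalition as a single party cannot prove the optimal bound.

## 5 Improving Utility for Many Parties

Algorithm 1 loses a factor $S^{O(t)}$, and its keys are as large as truth tables. For the tasks in [16], a simpler protocol avoids both costs.

### 5.1 Private Weight Estimation

The wrapped Cauchy law $\mathsf{WC}(\rho)$ on angles has density
$$\frac1{2\pi}\cdot\frac{1-\rho^2}{1-2\rho\cos\xi+\rho^2}.$$
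It satisfies $\mathbb E\cos(\theta+\xi)=\rho\cos\theta$. Its parameter multiplies under independent sums.

> **Algorithm 2: Masked angles**
>
> 1. *Setup, independently for each user $i$:* draw $\xi_i\sim\mathsf{WC}(\rho)$. Draw angles $\mu_{i,1},\dots,\mu_{i,S}$ uniformly subject to $\sum_\ell\mu_{i,\ell}=\xi_i \pmod{2\pi}$. Give $\mu_{i,\ell}$ to party $\ell$.
> 2. *Each party $\ell$* computes an angle $\theta_{i,\ell}$ from $x_{i,\ell}$ and public coins. It sends $\theta_{i,\ell}+\mu_{i,\ell}\bmod2\pi$.
> 3. *The server* adds the messages to obtain $\Theta_i=\sum_\ell\theta_{i,\ell}+\xi_i \bmod 2\pi$.

**Theorem 7.** Algorithm 2 is $(S-1)$-private for any choice of angles. Suppose each party assigns its users to local clusters by a fixed rule. Then one run gives, for every choice of one cluster per party, an unbiased estimate of the intersection cardinality with standard deviation at most $5\sqrt n/\epsilon$.

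### 5.2 Private Clustering

A linear function of a row is a sum of local terms. Algorithm 2 therefore gives the server a noisy Fourier feature of each full row. We choose the frequencies so that these features estimate the cost of every set of centers, without local clustering.

**Theorem 8.** Fix $\gamma>0$. For any division of the $m$ attributes among $S$ parties, there is an $(S-1)$-private one-round protocol that, with probability $1-\omega$, outputs a $(1+\gamma,\lambda)$-approximate solution with
$$\lambda=O_\gamma\!\left(k^{O_\gamma(1)}\,m^{3/2}\,\frac{\sqrt{n\log(2n/\omega)}}{\epsilon}\right).$$

The dependence on $n$ and $\epsilon$ is optimal up to the logarithm. This holds for every approximation ratio, and also for approximate DP.

**Theorem 9.** Let $n\ge\max\{n_0,\epsilon^{-2}\}$, where $n_0$ is an absolute constant. Consider a one-round protocol satisfying Definition 2 with $t=1$ and $(\epsilon,\delta)$-DP, where $\delta\le\epsilon/\sqrt n$. Suppose that on every dataset, with probability $2/3$, it outputs a $(\beta,\lambda)$-approximate $3$-means solution for some finite $\beta$. Then $\lambda\ge\sqrt n/(240\epsilon)$. The same bound holds for the additive error of an intersection cardinality.

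**Communication and computation cost.** Rounding the messages to multiples of $2\pi/(nS)$ preserves privacy and moves each $\Theta_i$ by at most $\pi/n$. This does not affect the bound in Theorem 8. Each party therefore sends $O(\log(nS))$ bits per user and runs in polynomial time. The server searches over sets of centers, which takes time exponential in $km$.

**Using only pairwise keys.** Algorithm 2 can be run without a trusted dealer. The parties derive zero-sum masks from pairwise keys [5], and each adds its own $\mathsf{WC}(\rho^{1/(S-t)})$ noise. This variant is $t$-private, and $1/\rho$ in the error becomes $\rho^{-S/(S-t)}$. With an honest majority, the error is still independent of $S$.

## 6 Related Work

We discuss three lines of work.

**Vertical federated learning with DP.** Our starting point is [16]. Cohen-Addad et al. [8] build vertical clustering on a generalization of randomized response. Mazzone et al. [17] run Lloyd's algorithm under homomorphic encryption, in several rounds. Without secret keys, optimal or nearly optimal bounds are known for two-party inner products [18], for parties holding one bit each [15], for componentwise randomizers [1] and for linear regression [3]. These lower bounds do not cover correlated keys. We know of no earlier characterization for the model of Definition 2.

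**One-round protocols with setup.** Residual functions were identified in [13], and Fact 2.1 is due to [4]. That result evaluates a given function securely. We determine how accurate a random function can be when all its residual functions are private. Shi et al. [21] combined correlated masks with noise for private sums across users. Algorithm 2 applies that idea across the attributes of one user.

**Factorization mechanisms and private clustering.** Edmonds, Nikolov and Ullman [12] characterized non-interactive local DP by the approximate $\gamma_2$ norm. This is the closest analogue of Theorem 1. Extracting a covariance from a private estimator follows [12, 19], and tilting by a halfspace follows [10]. Lemma 2 uses parallel sums of matrices [2]. The alternating sums in Lemma 3 resemble Brehmer's condition in dilation theory [22]. Private learning from Fourier features appears in [7]. Chang et al. [6] obtain a guarantee comparable to Theorem 8 in the local model, where one device sees a whole row. They also use random projections.

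## 7 Conclusion

For a fixed number of parties, we determined the optimal one-round error of every statistical query under collusion, up to constant factors. For intersections and clustering, correlated keys give error independent of the number of parties, whichever parties collude.

Three questions remain open. The first is whether a different norm can replace the factor $S^{O(t)}$ by a polynomial in $S$. The second is whether Theorem 1 extends to $\delta>0$ with no dependence on the domain size. The third is which queries admit optimal protocols with short keys.

## A Additional Proofs

We write $e_u$ for a standard basis vector.

### A.1 Privacy proofs

**Proof of Lemma 3.** Two rows in a $T$-slice have $\Delta\subseteq T$. When $|T|\le t$, their entry in (1) does not involve the coordinates in $\bar T$. Hence all $T$-slices are equal.

Put $\kappa=2S\ge4$. For sets of size at most $t$, define matrices on $\mathcal X$ by
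$$E_U(x,x')=\kappa^{t-|U|}K_U(x_U,x'_U)-g(x)g(x'),\qquad L_T=\sum_{U\supseteq T,\ |U|\le t}(-1)^{|U\setminus T|}E_U .$$
Since $\sum_{T:\,\Delta\subseteq T\subseteq U}(-1)^{|U\setminus T|}=\mathbf 1[U=\Delta]$, we have
$$(K-gg^\top)(x,x')=\sum_{|T|\le t}\mathbf 1[x_{\bar T}=x'_{\bar T}]\,L_T(x,x').$$
Both sides vanish when $|\Delta|>t$. The term for $T$ is block diagonal, and its blocks are the $T$-slices of $L_T$. It suffices to show that these are PSD.

For $U\supseteq T$, every $T$-slice of $E_U$ is PSD by (C1), and is $\preceq\kappa^{t-|U|}K_T$ by (C2). If $|T|=t$, then $L_T=E_T$ and we are done.

Otherwise let $j=t-|T|\ge1$. Every $T$-slice of $E_T$ is $\succeq(\kappa^j-1)K_T$. So every $T$-slice of $L_T$ is at least
$$\Big(\kappa^j-1-\sum_{i\ge1}\tbinom Si\kappa^{j-i}\Big)K_T\ \succeq\ \big((2-\sqrt e)\kappa^j-1\big)K_T\ \succeq\ 0.\qquad\square$$

**Proof of Theorem 4 (privacy).** Fix $T$ with $|T|\le t$, and change user $i$'s honest entries from $y$ to $y'$.

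If $Z_i$ were standard normal, then $F_i\sim N(0,K)$. By Lemma 3, $F_i(\cdot,y)$ and $F_i(\cdot,y')$ would have a common law $P$. With the tilt, both laws lie between $(1-\rho)P$ and $(1+\rho)P$. By Fact 2.1, the part of the view belonging to user $i$ is $\epsilon/2$-DP. The parts belonging to other users are independent of it and unchanged.

The local sums have total $L_1$ sensitivity at most $\sum_\ell\mathrm{osc}(h_\ell)=\mathrm{osc}(h)$. They use the remaining budget $\epsilon/2$. $\square$

**Proof of Theorem 7 (privacy).** Fix $T\ne[S]$ and condition on the public coins. The masks of $T$ are independent of $\xi_i$. Given these masks, the honest messages for user $i$ are uniform subject to their sum. So this part of the view is a randomized function of $\sum_{\ell\notin T}\theta_{i,\ell}+\xi_i$.

Relative to the uniform law, that angle has density in $[e^{-\epsilon/2},e^{\epsilon/2}]$ for every input. Different users have independent masks, so the view is $\epsilon$-DP.

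The same argument applies to pairwise keys. The keys between honest parties make their messages uniform subject to the sum. The honest noise terms add up to $\mathsf{WC}(\rho')$ for some $\rho'\le\rho$, and all $S$ terms add up to $\mathsf{WC}(\rho^{S/(S-t)})$. $\square$

### A.2 Utility proofs

**Proof of Lemma 2.** Given a certificate, equip $\mathbb R^{\mathcal X_T}$ with the seminorm $(w^\top K_Tw)^{1/2}$ and pass to the quotient Euclidean space. Fix a sequence $\ell_1,\dots,\ell_t$.

Start from the scalar $1$, whose norm is $\sqrt{K_\emptyset}$. Apply the maps $w\mapsto e_{x_{\ell_j}}\otimes w$ for $j=1,\dots,t$. They are contractions by (C2). Finally apply $w\mapsto\langle w,g(\cdot,x_{\bar T})\rangle$, which is a contraction by (C1). The result is $g(x)$. Hence $H_t\le\Gamma_t$.

For the converse, by scaling it suffices to treat $H_t(g)<1$. Then every sequence $\pi=(\ell_1,\dots,\ell_t)$ has a factorization into contractions $M_j^\pi$. Put
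$$N_j^\pi(w)=\Big\|\sum_uw(u)\,M^\pi_j(u_{\ell_j})\cdots M^\pi_1(u_{\ell_1})\Big\|,\qquad N_0^\pi(w)=|w| .$$
Let $|T|=j$, and let $\phi$ be a sequence of $t-j$ distinct parties outside $T$. Define
$$P_{T,\phi}(w)=\inf\Big\{\sum_\tau N_j^{(\tau,\phi)}(w_\tau)^2:\ \sum_\tau w_\tau=w\Big\},$$
where $\tau$ ranges over the orderings of $T$. This is a PSD quadratic form, since it is a partial minimum of one. Let $K_T$ be the matrix of $t!\sum_\phi P_{T,\phi}$.

Let $\ell\in T$ and $a\in\mathcal X_\ell$. Take a decomposition of $w$ for $P_{T\setminus\ell,(\ell,\phi)}$ and tensor it with $e_a$. This gives a decomposition of $e_a\otimes w$ for $P_{T,\phi}$, supported on the orderings that end in $\ell$. Its value is no larger, because each $M_j^\pi(a)$ is a contraction. Thus
$$P_{T,\phi}(e_a\otimes w)\le P_{T\setminus\ell,(\ell,\phi)}(w).$$
Summing over $\phi$ gives (C2).

For $|T|=t$, every decomposition satisfies $|\langle w,g(\cdot,y)\rangle|\le\sum_\tau N_t^\tau(w_\tau)$. Cauchy–Schwarz then gives (C1). Finally, $K_\emptyset\le t!\,S^t\le S^{2t}$. $\square$

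**Proof of Theorem 4 (utility).** We have $\mathbb EZ_i=\rho\sqrt{2/\pi}$ and $\mathbb EZ_i^2=1$. Hence the output is unbiased for $\sum_i(g+h)(x_i)$, and
$$\mathbb EF_i(x)^2=K(x,x)=(2S)^tK_\emptyset .$$
With $\alpha=\|f-g-h\|_\infty$, the error is at most
$$n\alpha+O\Big(\sqrt{n(2S)^tK_\emptyset}\,/\epsilon\Big)+O\big(\sqrt S\,\mathrm{osc}(h)/\epsilon\big).$$
The claim follows from Lemma 2, the bound $\mathrm{osc}(h)\le\mathrm{osc}(f)+2\alpha+2H_t(g)$, and $1/\epsilon\le n$. $\square$

**Proof of Theorem 7 (utility).** Draw an independent public uniform angle $r_{i,\ell,a}$ for each user $i$, party $\ell$ and local cluster $a$. Let $\theta_{i,\ell}$ be the angle of the cluster that contains user $i$.

For a cell $(a_1,\dots,a_S)$, consider $\rho^{-1}\cos(\Theta_i-\sum_\ell r_{i,\ell,a_\ell})$. Its mean is $1$ if user $i$ lies in the cell. Otherwise the argument of the cosine is uniform, and the mean is $0$. These variables are independent across users and bounded by $5/\epsilon$. $\square$

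**Proof of Theorem 8.** We may assume $\gamma\le1/2$ and prove ratio $1+O(\gamma)$. Let $R=2\sqrt m$ and $d=\lceil4\gamma^{-2}\ln(k/\gamma)\rceil$. For each user, independently draw the following public variables:

- a $d\times m$ matrix $\Pi$ with independent $N(0,1/d)$ entries;
- a radius $r\in(0,R)$ with density $2r/R^2$, and $w=\gamma r/\sqrt d$;
- a vector $v\in\mathbb R^d$ whose coordinates are independent given $r$, with characteristic function $z\mapsto(1-|z|/w)_+$ (the Fejér law).

Each party uses its own part of the inner product $\langle\Pi^\top v,x\rangle$ as its angle. The server obtains $\Theta=\langle v,\Pi x\rangle+\xi$.

For centers $C\subset[-1,1]^m$, let $A$ be the union of the balls of radius $r$ around the points of $\Pi C$. The user's estimated cost is
$$\hat c(C)=R^2\Big(1-\frac1{\rho\,w^d}\int_A\cos\big(\Theta-\langle v,z\rangle\big)\,dz\Big).$$
Since $\mathrm{vol}(A)\le k\,r^d(2\pi e/d)^{d/2}$,
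$$|\hat c(C)|\le B:=R^2\big(1+k(5/\gamma)^d/\rho\big)=O_\gamma\big(m\,k^{O_\gamma(1)}/\epsilon\big).$$

Averaging over $\xi$ and $v$ turns the subtracted term into
$$w^{-d}\int_A\prod_j\big(1-|(\Pi x)_j-z_j|/w\big)_+\,dz=\Pr[\Pi x+U\in A].$$
Here $U$ has independent triangular coordinates on $[-w,w]$, so $\|U\|\le\gamma r$.

Let $D$ be the distance from $\Pi x$ to $\Pi C$. The probability above is $1$ if $r\ge D/(1-\gamma)$, and $0$ if $r<D/(1+\gamma)$. Averaging over $r$ gives
$$\min\{R,\ D/(1+\gamma)\}^2\ \le\ \mathbb E[\hat c(C)\mid\Pi]\ \le\ D^2/(1-\gamma)^2 .$$

Let $c^*=\min_{c\in C}\|x-c\|^2\le R^2$. Then $\mathbb ED^2\le c^*$. By the chi-squared lower tail and a union bound, $D^2\ge(1-\gamma)c^*$ except with probability $ke^{-\gamma^2d/4}\le\gamma$. Therefore
$$\Big(\frac{1-\gamma}{1+\gamma}\Big)^2c^*\ \le\ \mathbb E\,\hat c(C)\ \le\ \frac{c^*}{(1-\gamma)^2}.\tag{2}$$

The server minimizes $\sum_i\hat c_i(C)$ over all $C$ with coordinates in $\frac1n\mathbb Z\cap[-1,1]$. There are at most $(2n+1)^{km}$ candidates, and one of them costs at most $\mathtt{OPT}+O(m)$. By Hoeffding's inequality, with probability $1-\omega$ every sum is within $O\big(B\sqrt{nkm\log(2n/\omega)}\big)$ of its mean. Together with (2), this proves the theorem. $\square$

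### A.3 Lower bound proofs

Write $D_\zeta(X)$ for the server's output on keys $\zeta$ and dataset $X$. Let $X^{i\leftarrow x}$ be $X$ with row $i$ replaced by $x$. When the rows are drawn independently from a prior $\pi$, define
$$G_{i,T}(x)=\mathbb E\big[D_\zeta(X^{i\leftarrow x})\ \big|\ \zeta,\ (x_{j,\bar T})_{j\ne i}\big].$$
We use two observations.

**(O1)** Fix $(x_{j,\bar T})_{j\ne i}$, and let user $i$'s honest entries be $y$. Coalition $T$ can compute the vector $G_{i,T}(\cdot,y)$ by averaging its residual function. The averaging rule does not depend on $y$. Hence the laws of this vector for different $y$ satisfy the DP inequality. This remains true after averaging over the other rows.

**(O2)** If $V_1,\dots,V_n$ are independent, then $\sum_i\mathrm{Var}(\mathbb E[R\mid V_i])\le\mathrm{Var}(R)$. Indeed, the centered conditional expectations are projections of $R$ onto mutually orthogonal subspaces.

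**Proof of Theorem 5.** Take a $t$-private protocol with error at most $\lambda$, where $\lambda>0$. Fix a symbol $0$ in every domain. Let $\mathcal T=\{T:1\le|T|\le t\}$, so that $|\mathcal T|\le S^t$. Call a vector *balanced* if its entries sum to zero.

A *system* consists of a function $g:\mathcal X\to\mathbb R$ and PSD quadratic forms $Q_T$ on the balanced vectors of $\mathbb R^{\mathcal X_T}$, for $T\in\mathcal T$. We set $Q_\emptyset=0$. For all balanced $w$ in the appropriate space, we require:

- **(S1)** $\langle w,\ g(\cdot,y)-g(\cdot,0)\rangle^2\le4\epsilon^2Q_T(w)$ for all $y\in\mathcal X_{\bar T}$;
- **(S2)** $Q_T(e_a\otimes w)\le3\,Q_{T\setminus\ell}(w)$ for all $\ell\in T$ and $a\in\mathcal X_\ell$.

Systems form a convex set.

*Step 1: every prior gives a system.* Let $I$ be an independent uniform user, and put
$$g(x)=\mathbb E\,D_\zeta(X^{I\leftarrow x}),\qquad Z_{T,w,y}=\langle w,G_{I,T}(\cdot,y)\rangle,\qquad Q_T(w)=\mathrm{Var}(Z_{T,w,0}).$$
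Then $\mathbb EZ_{T,w,y}=\langle w,g(\cdot,y)\rangle$.

By (O1), the law of $Z_{T,w,y}$ has a density $L\in[e^{-\epsilon},e^\epsilon]$ relative to the law of $Z=Z_{T,w,0}$. The difference of the two means is $\mathbb E[(L-1)(Z-\mathbb EZ)]$. Since $|L-1|\le2\epsilon$, this gives (S1).

The bound on $L$ also gives $\mathrm{Var}(Z_{T,w,y})\le e^\epsilon Q_T(w)$. By the tower property, $Z_{T,\,e_a\otimes w,\,0}$ is a conditional expectation of $Z_{T\setminus\ell,\,w,\,(a,0)}$. Its variance is therefore at most $e^\epsilon Q_{T\setminus\ell}(w)$, which gives (S2).

*Step 2: some system satisfies*
$$\mathrm{osc}(f-g)\le\frac{13\lambda}{n},\qquad Q_T(e_u-e_0)\le V:=\frac{13S^t\lambda^2}{n}\quad\text{for all }T,u.\tag{3}$$

For each tuple $(x,x',T,u)$, consider the following affine function of a system:
$$\frac n\lambda\big[(f-g)(x)-(f-g)(x')\big]+\frac{n}{S^t\lambda^2}\,Q_T(e_u-e_0).$$
We show that for every distribution on tuples, some system makes its expectation at most $12$. There are finitely many tuples. The minimax theorem then gives one system for which all these functions are at most $13$. Taking $u=0$, and then $x=x'$, gives (3).

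Fix a distribution on tuples. Let $p,p',q$ be the laws of the rows $x$, $x'$ and $(u,0_{\bar T})$. Let $q_T(u)$ be the probability of the pair $(T,u)$. Use the priors
$$\pi_s=\tfrac13\big(e_0+q+sp+(1-s)p'\big),\qquad0\le s\le1,$$
and let $g_s$ be the function from Step 1.

Put $R=D_\zeta(X)-\sum_if(x_i)$, so that $\mathbb ER^2\le\lambda^2$ under every prior. Differentiating the product measure gives
$$\frac d{ds}\,\mathbb E_{\pi_s}R=\frac n3\,\langle p-p',\ g_s-f\rangle .$$
Since $|\mathbb ER|\le\lambda$ at both endpoints, some $s$ satisfies $\langle p-p',f-g_s\rangle\le6\lambda/n$. Use the system of this prior. The first term of the affine function then has expectation at most $6$.

Now fix $T$. Given $\zeta$ and the columns of $\bar T$, the entries $x_{i,T}$ are independent across users. If we also condition on $x_{i,T}$, the mean of $R$ is $G_{i,T}(x_i)-f(x_i)$, plus a term that does not depend on $x_i$.

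Apply (O2) conditionally, and keep only the event $x_{i,\bar T}=0$ in the $i$-th term. With $A_i(u)=G_{i,T}(u,0)-f(u,0)$, we obtain
$$\sum_i\mathbb E\,\min_{c\in\mathbb R}\sum_u\pi_s(u,0)\,(A_i(u)-c)^2\le\lambda^2 .$$
We have $\pi_s(u,0)\ge\frac13(\mathbf 1[u=0]+q_T(u))$ and $\sum_uq_T(u)\le1$. Hence the inner minimum is at least $\frac16\sum_uq_T(u)(A_i(u)-A_i(0))^2$.

Subtracting a constant does not change a variance, so $Q_T(e_u-e_0)\le\mathbb E(A_I(u)-A_I(0))^2$. It follows that
$$\sum_uq_T(u)\,Q_T(e_u-e_0)\le6\lambda^2/n .$$
Summing over $T$ bounds the expectation of the second term by $6$. This proves (3).

*Step 3: a system satisfying (3) gives a certificate.* Let $B=2\epsilon\sqrt V$. Define
$$h(x)=g(0)+\sum_\ell\big(g(x_\ell,0)-g(0)\big),\qquad g^\circ=g-h ,$$
where $(x_\ell,0)$ has $x_\ell$ in position $\ell$ and $0$ elsewhere.

Apply (S1) with $T=\{\ell\}$. Changing entry $\ell$ from $0$ to $x_\ell$ changes $g$ by $g(x_\ell,0)-g(0)$, up to an error of $B$, whatever the other entries are. Changing the entries one at a time gives $\|g^\circ\|_\infty\le SB$. Also $g^\circ(0)=0$. The function $g^\circ$ still satisfies (S1), because additive functions contribute nothing to its left side.

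For $|T|\le t$ and any $w\in\mathbb R^{\mathcal X_T}$, let $\sigma$ be the sum of the entries of $w$, and let $\bar w=w-\sigma e_0$. Define the PSD form
$$P_T(w)=4\epsilon^2Q_T(\bar w)+S^2B^2\sigma^2+\langle w,g^\circ(\cdot,0)\rangle^2 .$$
From the identity
$$\langle w,g^\circ(\cdot,y)\rangle=\langle\bar w,\ g^\circ(\cdot,y)-g^\circ(\cdot,0)\rangle+\sigma\,g^\circ(0,y)+\langle w,g^\circ(\cdot,0)\rangle$$
we get
$$\langle w,g^\circ(\cdot,y)\rangle^2\le3P_T(w).\tag{4}$$

Next let $\ell\in T$, $a\in\mathcal X_\ell$ and $w\in\mathbb R^{\mathcal X_{T\setminus\ell}}$. The balanced part of $e_a\otimes w$ is $e_a\otimes\bar w+\sigma(e_{(a,0)}-e_0)$. By (S2) and (3), the first two terms of $P_T(e_a\otimes w)$ total at most
$$6\cdot4\epsilon^2Q_{T\setminus\ell}(\bar w)+(2+S^2)B^2\sigma^2\le6P_{T\setminus\ell}(w).$$
By (4) for $T\setminus\ell$, the third term is at most $3P_{T\setminus\ell}(w)$. Hence $P_T(e_a\otimes w)\le9P_{T\setminus\ell}(w)$.

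The forms $3\cdot9^{t-|T|}P_T$ are therefore a certificate for $g^\circ$, with $K_\emptyset=3\cdot9^tS^2B^2$. By Lemma 2,
$$\frac{\sqrt n}{\epsilon}H_t(g^\circ)\le2\sqrt{39}\cdot3^tS^{1+t/2}\lambda\le13\cdot3^tS^{1+t/2}\lambda .$$
After adding a constant to $h$, (3) also gives $n\|f-g^\circ-h\|_\infty\le13\lambda$.

*Step 4: the oscillation term.* Let $j=\lfloor1/\epsilon\rfloor\le n$. Take two datasets that differ in $j$ rows and whose answers differ by $j\cdot\mathrm{osc}(f)$. Their output laws are within a factor $e$ of each other. Under the first law, the output is within $\lambda$ of the first answer in $L_2$, and within $\sqrt e\,\lambda$ of the second. Hence $\mathrm{osc}(f)/\epsilon\le2(1+\sqrt e)\lambda\le6\lambda$.

Adding the three bounds proves the theorem. $\square$

**Proof of Corollary 6.** Every $f$ with $|f|\le1$ has $H_t(f)\le N^{t/2}$. To see this, let the first $t$ matrices build the basis vector $e_{x_T}$, and let the last be the row $f(\cdot,x_{\bar T})$. Taking $g=f$ or $g=0$ gives the upper bounds. After merging two of three parties, one side of the matrix has size $N$. Both orders then have norm at most $\sqrt N$, by transposition.

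For the lower bounds, write $f=g+h+f'$ with $h$ additive. By Theorem 1, it suffices to show $\|f'\|_\infty+N^{-t/2}H_t(g)=\Omega(1)$.

*Case 1.* Take $T=\{1,\dots,t\}$, and set the inputs outside $T\cup\{r+1,\dots,r+t\}$ to zero. Then $f$ becomes the Hadamard matrix $W$ of order $M=N^t$. Centering its rows and columns gives
$$W'=W-\mathbf 1e_0^\top-e_0\mathbf 1^\top+\mathbf 1\mathbf 1^\top/M .$$
This matrix is orthogonal to $h$. Its entries are at most $2$ in absolute value, its operator norm is at most $\sqrt M$, and $\langle W',W\rangle=(M-1)^2$. Therefore
$$(M-1)^2\le2M^2\|f'\|_\infty+M^{3/2}H_t(g).$$

*Case 2.* Draw $x$ uniformly subject to $x_2\ne0$. Then $\mathbb E[fh]=0$, so $1\le\|f'\|_\infty+\mathbb E[fg]$. Below, hats denote Fourier coefficients on $\mathbb F_2^b$.

If $g=M_3(x_3)M_2(x_2)M_1(x_1)$ with contractions, then Cauchy–Schwarz and Parseval's identity give
$$\mathbb E[fg]=\frac1{N-1}\sum_{z\ne0}\hat M_3(z)M_2(z)\hat M_1(z)\le\frac1{N-1}.$$
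If $g=M_2(x_2,x_3)M_1(x_1)$ with contractions, then
$$\mathbb E[fg]\le\frac1{N-1}\sum_{z\ne0}\|\hat M_1(z)\|\le(N-1)^{-1/2}.$$
By scaling, $\mathbb E[fg]\le(N-1)^{-t/2}H_t(g)$ for $t=1,2$. $\square$

**Proof of Theorem 9.** Parties 1 and 2 hold bits $a$ and $b$, all other attributes equal $1$, and $T=\{2\}$. Let $p=1/(30\epsilon\sqrt n)\le1/30$. For $s\in[0,1]$, let $\pi_s$ assign the following masses.

| $(a,b)$ | $(1,1)$ | $(1,0)$ | $(0,1)$ | $(0,0)$ |
|---|---|---|---|---|
| mass | $ps$ | $p(1-s)$ | $\frac12-ps$ | $\frac12-p(1-s)$ |

Let $D\in\{0,1\}$ be any test applied to the output, and define $G_{i,T}$ from it. Let $Z_{i,a}\in[-1,1]$ be the value of $G_{i,T}$ at the row $(a,1)$ minus its value at $(a,0)$. Then
$$\frac d{ds}\mathbb E_{\pi_s}D=p\sum_i(\mathbb EZ_{i,1}-\mathbb EZ_{i,0}).$$
Applying (O1) to the positive and negative parts gives
$$\mathbb EZ_{i,1}-\mathbb EZ_{i,0}\le2\epsilon\,\mathbb E|Z_{i,0}|+2\delta .$$

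Both masses with $a=0$ are at least $1/4$, so $\Pr[a=0]\,\mathrm{Var}(b\mid a=0)\ge1/8$. By (O2), conditionally on the keys and party 1's column, $\frac18\sum_i\mathbb EZ_{i,0}^2\le\frac14$. The derivative is therefore at most
$$p\,(2\epsilon\sqrt{2n}+2\delta n)\le5p\epsilon\sqrt n=\tfrac16 .$$
So no test separates $s=0$ from $s=1$ with advantage above $1/6$.

For $s\in\{0,1\}$, the data lie on the three points $(0,0)$, $(0,1)$ and $(1,s)$, so $\mathtt{OPT}=0$. For $n\ge n_0$, each of these points occurs at least $pn/2$ times with probability $0.99$.

Suppose $\lambda<pn/8$. A successful solution then has a center at distance less than $1/2$ from each of the three points. This uses all three centers, so none is that close to the fourth point. Test whether some center is at distance less than $1/2$ from $(1,1)$. This test has advantage at least $2(2/3-0.01)-1>1/6$, a contradiction. Hence $\lambda\ge pn/8=\sqrt n/(240\epsilon)$.

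The intersection cardinality is $0$ for $s=0$. For $s=1$ it is at least $pn/2$ with probability $0.99$. Comparing its estimate with $pn/4$ gives the same contradiction. $\square$
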